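\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{ass}{Assumption}

\renewcommand\epsilon{\varepsilon}
\renewcommand\P{\mathbb{P}}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand\fave{f_{\mathrm{AVE}(X \to Y)}}
\newcommand\favehat{\hat{f}^{nm}_{\mathrm{AVE}(X \to Y)}}
\newcommand\freg{f_{Y \vert (X,H)}}

\title{\bf Consistency under Latent Spatial Confounding: \\ A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When hidden confounders are constant in time, a causal effect can be estimated from
spatio-temporal data by fitting one regression per location and averaging the fits.
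\citet{christiansen} showed that this estimator is consistent. They decompose its
error into two terms and distribute the admissible error probability over the locations.
We give a simpler proof of the same theorem, with no error decomposition and no
division of the tolerances. If the theorem failed, then an almost surely convergent
subsequence would pass the failure on to the average of the true regressions, contradicting
the assumed law of large numbers. The argument applies unchanged to other continuous
ways of combining the fits. An example shows that the order of limits in the theorem is
essential.
\end{abstract}

\section{Introduction}

\subsection{Causal effects under time-invariant confounding}
Suppose that covariates $X$ and a response $Y$ are recorded at $n$ locations and $m$ time
points, and that both are influenced by hidden variables $H$. A pooled regression of $Y$ on
$X$ then mixes the effect of $X$ with that of $H$. If $H$ is constant in time, a regression
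within a single location holds it fixed. \citet{christiansen} formalize this situation
as the latent spatial confounder model and estimate the causal effect by the mean of the $n$
local regressions. Their main theorem says that this mean is consistent when first $m$ and
then $n$ tends to infinity.

\subsection{Proving consistency}
It is natural to compare the estimator with the mean of the $n$ true local regressions,
which we call the \emph{oracle average}. To show that an error above $\delta$ has
probability at most $\alpha$, the original proof writes the error as the oracle's error plus
a remainder. It allots $\delta/2$ and $\alpha/2$ to each, bounds the remainder by the mean
absolute local error, and controls that mean by a union bound at level $\alpha/(2n)$ per
location. We know of no other published proof of this theorem; related work and the origin
of our tools are discussed in Appendix~\ref{app:existing}.

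We never bound the remainder. Fix $n$ and suppose that, for infinitely many $m$, the
estimator misses its target by more than $\delta$ with probability above $\alpha$. Thin out
these values of $m$ until the local regressions converge almost surely. With probability at
least $\alpha$, the estimator still misses infinitely often, and then its limit, the oracle
average, misses by at least $\delta$. For large $n$, the law of large numbers rules this out.

\subsection{Contributions and structure of the paper}
Our contribution is this proof; the model, the estimator and the theorem are due to
\citet{christiansen}. Their proof is already elementary, so the saving is modest:
its chain of probability bounds is replaced by one inclusion of events and two textbook
facts about a single sequence. We use none of their auxiliary results.
Section~\ref{sec:setting} states the theorem, followed by an example and an extension.
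The proofs are given in Appendix~\ref{app:proofs}.

\section{Quantifying and estimating causal effects} \label{sec:setting}

\subsection{Latent spatial confounder model}
Processes are indexed by a location $s \in \R^2$ and a time $t \in \N$. Following
\citet{christiansen}, we say that a process is \emph{weakly stationary} if all its
one-point marginal distributions agree. Their model also specifies distributions under
interventions, through the graph with edges $\B{H} \to \B{X}$, $\B{H} \to \B{Y}$ and
$\B{X} \to \B{Y}$. The theorem concerns only the observational distribution, so we recall
only that part of the definition.

\begin{defi}[Latent spatial confounder model] \label{defi:LSCM}
Let $\B{X}$, $\B{Y}$ and $\B{H}$ be processes with values in $\R^d$, $\R$ and $\R^\ell$.
They follow a \emph{latent spatial confounder model (LSCM)} if
\begin{itemize}
\item $\B{H}$ is weakly stationary and $\B{H}^1 = \B{H}^2 = \cdots$ almost surely, and
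\item $Y_s^t = f(X_s^t, H_s^t, \epsilon_s^t)$ for all $s$ and $t$, where
$f : \R^{d+\ell+1} \to \R$ is measurable, the spatial noise processes
$\boldsymbol{\epsilon}^1, \boldsymbol{\epsilon}^2, \dots$ are i.i.d., weakly stationary and
jointly independent of $(\B{X}, \B{H})$, and $\E|f(x, H_0^1, \epsilon_0^1)| < \infty$ for
each $x \in \R^d$.
\end{itemize}
\end{defi}

\begin{defi}[Average causal effect and regression function] \label{defi:fave}
In an LSCM, set
\begin{equation} \label{eq:def}
\fave(x) := \E[f(x, H_0^1, \epsilon_0^1)], \qquad
\freg(x,h) := \E[f(x, h, \epsilon_0^1)],
\end{equation}
where the second expectation is read as $0$ if its argument is not integrable.
\end{defi}

Because $\epsilon_s^t$ is independent of $(X_s^t, H_s^t)$ and distributed as $\epsilon_0^1$,
the function $\freg$ is the regression $\E[Y_s^t \mid X_s^t = x, H_s^t = h]$ for all $s$ and
$t$. A regression function is determined only up to null sets, so a statement about a fixed
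$x$ needs a choice of version. The one in \eqref{eq:def} is the version supplied by the model,
and it is implicit in the covariate adjustment formula of \citet{christiansen}.

\subsection{Estimation of the average causal effect}

\subsubsection{Definition and consistency}
Fix locations $s_1, s_2, \dots \in \R^2$ and a regression method
$(\hat f^m_{Y \vert X})_{m \in \N}$. We write $\hat f_s^m$ for the function that this method
fits to the data $(X_s^t, Y_s^t)_{t \leq m}$ from location $s$. The estimator of $\fave$ is
\begin{equation} \label{eq:estimator}
\favehat(x) := \frac{1}{n} \sum_{i=1}^n \hat f_{s_i}^m(x).
\end{equation}
The theorem has one assumption about space and one about time.

\begin{ass}[LLN for the latent process] \label{ass:LLN}
If $\varphi : \R^\ell \to \R$ is measurable and $\varphi(H_0^1)$ is integrable, then
$\frac{1}{n} \sum_{i=1}^n \varphi(H^1_{s_i}) \to \E[\varphi(H_0^1)]$ in probability as
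$n \to \infty$.
\end{ass}

\begin{ass}[Consistent local regressions] \label{ass:fhat}
For each $x$ in a set $\mathcal{X} \subseteq \R^d$ and each $s \in \R^2$, we have
$\hat f_s^m(x) \to \freg(x, H_s^1)$ in probability as $m \to \infty$.
\end{ass}

\begin{thm}[Consistency; \citealp{christiansen}] \label{thm:consistency}
Consider an LSCM for which Assumptions~\ref{ass:LLN} and~\ref{ass:fhat} hold, and let
$x \in \mathcal{X}$, $\delta > 0$ and $\alpha > 0$. Then there is an $N \in \N$ and, for each
$n \geq N$, an $M_n \in \N$ such that
\begin{equation} \label{eq:claim}
\P\left( \left| \favehat(x) - \fave(x) \right| > \delta \right) \leq \alpha
\qquad \text{for all } m \geq M_n.
\end{equation}
\end{thm}

The original statement also assumes that $\freg(x, H_0^1)$ is integrable. This follows from
Definition~\ref{defi:LSCM}, as the proof shows.

\subsubsection{An example LSCM}
The dependence of $M_n$ on $n$ cannot be removed, even for least squares with Gaussian data.

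\begin{ex}[The order of limits matters] \label{ex:order}
Let $\xi^t, \eta^t$, $t \in \N$, be independent standard Gaussian variables, and put
\[
H_s^t = 0, \qquad X_s^t = \xi^t / (1 + \|s\|_2), \qquad Y_s^t = \epsilon_s^t = \eta^t.
\]
This is an LSCM with $f(x,h,e) = e$. Both functions in \eqref{eq:def} vanish, and
Assumption~\ref{ass:LLN} is trivial. Least squares without an intercept gives
\[
\hat f_s^m(x) = x \, (1 + \|s\|_2) \, R_m, \qquad
R_m := \frac{\sum_{t=1}^m \xi^t \eta^t}{\sum_{t=1}^m (\xi^t)^2}.
\]
By the strong law of large numbers, $R_m \to 0$ almost surely, so Assumption~\ref{ass:fhat}
holds with $\mathcal{X} = \R$. For $s_i = (i-1, 0)$, we get $\favehat(1) = (n+1) R_m / 2$.
Since $R_m \neq 0$ almost surely, the probability in \eqref{eq:claim} at $x = 1$ tends to one
as $n \to \infty$, for each fixed $m$. Hence, if $\alpha < 1$, every valid choice of $M_n$
tends to infinity.
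\end{ex}

\subsubsection{Extensions}
For fixed $n$, our proof uses only one property of the mean in \eqref{eq:estimator}, namely
its continuity. It therefore also compares medians, trimmed means and weighted means of the
local fits with their oracle counterparts.

\begin{prop}[Comparison with the oracle] \label{prop:oracle}
Let Assumption~\ref{ass:fhat} hold. Fix $x \in \mathcal{X}$, $n \in \N$, $\theta \in \R$,
$\delta > 0$, $\alpha \in (0,1)$ and a continuous function $\psi : \R^n \to \R$, and set
\[
T^m := \psi\big( (\hat f_{s_i}^m(x))_{i \leq n} \big), \qquad
T := \psi\big( (\freg(x, H^1_{s_i}))_{i \leq n} \big).
\]
For $\P(|T^m - \theta| > \delta) \leq \alpha$ to hold for all large $m$, it is sufficient that
$\P(|T - \theta| \geq \delta) < \alpha$, and it is necessary that
$\P(|T - \theta| > \delta) \leq \alpha$.
\end{prop}

Up to boundary cases, the number of locations needed in Theorem~\ref{thm:consistency} is thus
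the number that the oracle needs for the same $\delta$ and $\alpha$.

\section{Conclusions and future work}
We have proved the consistency theorem of \citet{christiansen} by showing that a
persistent failure of the estimator is inherited by the oracle average. The argument gives
no bound on $M_n$, and Assumption~\ref{ass:fhat} contains no rate from which one could be
derived. When tail bounds for the local regressions are available, the original decomposition
remains the appropriate tool. It would be useful to have easily checked conditions on $\B{X}$
that exclude the behavior in Example~\ref{ex:order} and let $n$ and $m$ grow at arbitrary
relative rates.

\appendix

\section{Existing methodology} \label{app:existing}
In econometrics, an average of unit-wise regressions is called a mean group estimator
\citep{pesaran}. Taking the limits in the two sample sizes one after the other is a classical
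device; see \citet{marsaglia} for iterated limits of random variables and \citet{phillips}
for panel data. The comparison with the oracle average, and the use of Fubini's theorem to
identify its limit, are both in \citet{christiansen}. More recently, \citet{geng} prove
consistency for a quantile version of the LSCM, and \citet{li} average unit-specific fits in
hierarchical spatio-temporal models. These two papers concern other models and targets.

The subsequence technique is not ours either. It is a standard way of proving the continuous
mapping theorem for convergence in probability, and Fatou's lemma along an almost surely
convergent sequence is a standard way of proving the portmanteau inequalities
\citep[Sections~2.3 and~3.2]{durrett}. Theorem~\ref{thm:consistency} and
Proposition~\ref{prop:oracle} could be deduced by quoting those two theorems. Together,
however, they contain the very step to be proved, the passage from the local fits to the error
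probability of their mean. We carry out this step directly and quote neither.

\section{Proofs} \label{app:proofs}
Besides Fubini's theorem, we use Riesz's subsequence lemma \citep[Theorem~2.3.2]{durrett} and
the reverse Fatou lemma for events \citep[Section~2.6]{williams}. For an infinite set
$I \subseteq \N$, they read as follows.
\begin{itemize}
\item[(F1)] If real random variables satisfy $Z_m \to Z$ in probability, then $Z_m \to Z$
almost surely along some infinite subset of $I$.
\item[(F2)] If $\P(B_m) \geq p$ for all $m \in I$, then
$\P(B_m \text{ occurs for infinitely many } m \in I) \geq p$.
\end{itemize}
For completeness: (F1) follows from the Borel--Cantelli lemma on choosing $m_1 < m_2 < \cdots$
in $I$ with $\P(|Z_{m_k} - Z| > 1/k) \leq 2^{-k}$, and the event in (F2) is the decreasing
limit of the events $\bigcup_{m \in I,\, m \geq k} B_m$, each of probability at least $p$.

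\subsection{Proof of Theorem~\ref{thm:consistency}}
Write $\theta := \fave(x)$, $g := \freg(x, \cdot)$ and
$A_n := \frac{1}{n} \sum_{i=1}^n g(H^1_{s_i})$. Since $H_0^1$ and $\epsilon_0^1$ are
independent and $f(x, H_0^1, \epsilon_0^1)$ is integrable, Fubini's theorem shows that $g$ is
measurable and that $g(H_0^1)$ is integrable with mean $\theta$. By Assumption~\ref{ass:LLN},
there is an $N$ with $\P(|A_n - \theta| \geq \delta) < \alpha$ for all $n \geq N$.

Suppose that no $M_n$ exists for some $n \geq N$. Then the event
$B_m := \{ |\favehat(x) - \theta| > \delta \}$ has probability above $\alpha$ for all $m$ in an
infinite set $I$. By Assumption~\ref{ass:fhat} and (F1), applied to $s_1, \dots, s_n$ in turn,
we may replace $I$ by an infinite subset along which $\hat f^m_{s_i}(x) \to g(H^1_{s_i})$
almost surely for all $i \leq n$. Thus $\favehat(x) \to A_n$ almost surely along $I$. If
infinitely many terms of a convergent sequence are more than $\delta$ away from $\theta$, then
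its limit is at least $\delta$ away. With (F2), we obtain the contradiction
\[
\alpha \;\leq\; \P(B_m \text{ occurs for infinitely many } m \in I)
\;\leq\; \P(|A_n - \theta| \geq \delta) \;<\; \alpha. \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:oracle}}
By $n$ applications of (F1) and the continuity of $\psi$, every infinite subset of $\N$ has an
infinite subset along which $T^m \to T$ almost surely. Sufficiency is therefore the second
paragraph of the preceding proof, with $T^m$ and $T$ in place of $\favehat(x)$ and $A_n$.
For necessity, suppose that $C_m := \{ |T^m - \theta| \leq \delta \}$ has probability at least
$1 - \alpha$ for all large $m$, and choose an infinite set $I$ of such $m$ along which
$T^m \to T$ almost surely. Then (F2) gives
\[
1 - \alpha \;\leq\; \P(C_m \text{ occurs for infinitely many } m \in I)
\;\leq\; \P(|T - \theta| \leq \delta). \tag*{$\square$}
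\]

\end{document}
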